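# A Short Proof of the Oracle Property of Adaptive Discriminative Feature Grouping

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive discriminative feature grouping (ADFG) estimator of Han and Zhang penalizes single coefficients, pairs and triples. Their main theorem states that it recovers the true support and groups with probability tending to one, and that it has the limiting normal law of the oracle estimator. The setting is a linear model of fixed dimension, with i.i.d. noise of finite variance, a fixed design sequence with positive definite limiting Gram matrix, a root-n consistent initial estimator, and suitable rates for the regularization parameters. We give an elementary proof in this setting. The three discriminating terms on a triple of features add up to twice the length of an interval that contains zero. This yields one inequality for the whole regularizer, and two comparisons of objective values then reduce the theorem to the central limit theorem for least squares. The proof needs no epi-convergence, no subgradient conditions and no preliminary rate of convergence for the ADFG estimator.

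## Introduction

Feature grouping methods estimate a regression vector while deciding which of its coefficients vanish and which are equal. Such a method has the oracle property if it asymptotically makes these decisions correctly and is as accurate as least squares with the decisions supplied in advance. Han and Zhang (2015) introduced the ADFG method to keep similar groups apart, and their main result, Theorem 3, asserts its oracle property. The published paper does not include a proof, and we know of no later one. The closest proofs we know concern regularizers without triple terms.

For the adaptive lasso, Zou (2006) proceeds in two stages. He first finds the limit of the rescaled objective, which is infinite outside a subspace, and deduces the limit of its minimizer by epi-convergence (Geyer 1994; Knight and Fu 2000). He then obtains exact zeros from the optimality conditions. This scheme has been extended to pairwise fusion (Bondell and Reich 2009; Gertheiss and Tutz 2010; Viallon et al. 2013), where the optimality conditions of different coefficients are coupled. Fan and Li (2001) avoid epi-convergence for separable penalties. They prove a root-n rate, then sparsity within a root-n neighborhood, and then normality from the stationarity equations. More recently, Hejný et al. (2024) studied pattern recovery for non-adaptive polyhedral penalties through convergence of subdifferentials.

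The triple terms of ADFG add a difficulty that these arguments do not face. If two features share a group and a third does not, a single triple term pushes the first two apart with a diverging weight. The hypotheses allow this force to exceed that of the fusion term.

In this paper, we resolve the difficulty and shorten the rest of the argument. Adding the three terms on each triple shows that the diverging weights can be deleted from them without increasing the regularizer. No case distinction among triples is required. We then compare the estimator with its projection onto the true model, and with the oracle estimator. Both comparisons are global and deterministic. For fixed dimension, and under the noise, design and tuning assumptions of Han and Zhang, they give all the conclusions of their Theorem 3. The lower growth condition on the third regularization parameter is not needed. Beyond basic facts about convergence in probability and in distribution, we use only the Lindeberg–Feller theorem.

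**Notations:** The design is $\mathbf X\in\mathbb R^{n\times d}$ and the response is $\mathbf y\in\mathbb R^n$. We write $\operatorname{dist}(\boldsymbol\beta,V)$ for the Euclidean distance from $\boldsymbol\beta$ to a subspace $V$, and $\mathbb I(\cdot)$ for an indicator. Convergence in probability and in distribution are written $\to_p$ and $\to_d$.

## Background

This section recalls the estimator and the structure it should recover.

### ADFG Method

Fix $\gamma>0$ and an initial estimator $\widetilde{\boldsymbol\beta}$, and put

$$
w_i=|\widetilde\beta_i|^{-\gamma},\qquad w_{ij}=|\widetilde\beta_i-\widetilde\beta_j|^{-\gamma},\qquad t_{ij}=w_{ij}(\beta_i-\beta_j)=-t_{ji}.
$$

For $\lambda_1,\lambda_2,\lambda_3\ge0$, the ADFG estimator $\widehat{\boldsymbol\beta}$ minimizes $L+\Omega$, where $L(\boldsymbol\beta)=\frac12\|\mathbf y-\mathbf X\boldsymbol\beta\|_2^2$ and

$$
\Omega(\boldsymbol\beta)=\lambda_1\sum_i w_i|\beta_i|+\lambda_2\sum_{j<k}|t_{jk}|+\lambda_3\sum_i\sum_{\substack{j<k\\ j,k\ne i}}|t_{ij}+t_{ik}|. \tag{1}
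$$

Han and Zhang write the last summand as $w_{ijk}|\beta_i-\alpha_{ijk}\beta_j-(1-\alpha_{ijk})\beta_k|$, with $w_{ijk}=w_{ij}+w_{ik}$ and $\alpha_{ijk}=w_{ij}/w_{ijk}$. Multiplying out gives (1).

If $\widetilde{\boldsymbol\beta}$ has zeros or ties, some weights are infinite. As usual, an infinite weight constrains the coefficient or difference it multiplies to be zero, and the product is read as zero. We call $\boldsymbol\beta$ *feasible* if it meets these constraints. The feasible vectors form a subspace. When $\mathbf X$ has full column rank, the objective is strictly convex and coercive on this subspace, so $\widehat{\boldsymbol\beta}$ exists and is unique.

### The True Model

Let $\boldsymbol\beta^*$ be the true coefficient vector, with $s_0$ distinct non-zero values. Let $\mathcal A_1,\dots,\mathcal A_{s_0}$ be the index sets on which it takes these values, and choose a representative $i_g\in\mathcal A_g$ for each $g$. The true model is the subspace

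$$
V=\{\boldsymbol\beta:\ \beta_i=0\text{ if }\beta_i^*=0,\ \text{ and }\ \beta_j=\beta_k\text{ if }\beta_j^*=\beta_k^*\}.
$$

It is the column space of the $d\times s_0$ matrix $\mathbf M$ whose $g$th column is the indicator vector of $\mathcal A_g$. We call the weight $w_i$ *null* if $\beta_i^*=0$, and $w_{jk}$ *null* if $\beta_j^*=\beta_k^*$. These are the weights that diverge when $\widetilde{\boldsymbol\beta}$ is consistent.

## A Lower Bound for the ADFG Regularizer

The following deterministic inequality is all that the proof needs to know about $\Omega$.

**Lemma 1** *Let $U,W\ge0$ be finite. Suppose that every non-null weight is at most $U$ and every null weight is at least $W$. Put*

$$
\kappa=W\min\{\lambda_1,\lambda_2\},\qquad \eta=U(d\lambda_1+d^2\lambda_2+2d^3\lambda_3).
$$

*Then every $\mathbf v\in V$ is feasible, and for every feasible $\boldsymbol\beta$,*

$$
\Omega(\boldsymbol\beta)-\Omega(\mathbf v)\ \ge\ \kappa\operatorname{dist}(\boldsymbol\beta,V)-\eta\|\boldsymbol\beta-\mathbf v\|_2. \tag{2}
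$$

*Proof.* Let $R$ be the function (1) with every null weight replaced by zero. On $V$ the null weights multiply zeros, so $\mathbf v$ is feasible and $\Omega(\mathbf v)=R(\mathbf v)$.

Fix a feasible $\boldsymbol\beta$ and three distinct indices $i,j,k$, and put $a=t_{ij}$, $b=t_{jk}$, $c=t_{ki}$. The last sum in (1) has three terms on these indices, with total

$$
|a-c|+|b-a|+|c-b|=2\big(\max\{a,b,c\}-\min\{a,b,c\}\big). \tag{3}
$$

The differences $\beta_i-\beta_j$, $\beta_j-\beta_k$, $\beta_k-\beta_i$ sum to zero, so $\min\{a,b,c\}\le0\le\max\{a,b,c\}$. Replacing any of $a,b,c$ by zero therefore cannot increase (3). Thus the last sum is at least as large in $\Omega$ as in $R$, and the first two sums give

$$
\Omega(\boldsymbol\beta)-R(\boldsymbol\beta)\ \ge\ \kappa\Big(\sum_{i:\,\beta_i^*=0}|\beta_i|+\sum_{j<k:\,\beta_j^*=\beta_k^*}|\beta_j-\beta_k|\Big)\ \ge\ \kappa\operatorname{dist}(\boldsymbol\beta,V). \tag{4}
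$$

For the last step, let $\mathbf u\in V$ take the value $\beta_{i_g}$ on each $\mathcal A_g$. The bracket is at least $\|\boldsymbol\beta-\mathbf u\|_1\ge\|\boldsymbol\beta-\mathbf u\|_2$.

Finally, $R$ is a sum of absolute values of linear forms, and counting its terms gives $R(\mathbf h)\le\eta\|\mathbf h\|_2$ for all $\mathbf h$. By the triangle inequality,

$$
R(\boldsymbol\beta)-\Omega(\mathbf v)=R(\boldsymbol\beta)-R(\mathbf v)\ge-\eta\|\boldsymbol\beta-\mathbf v\|_2 .
$$

Adding this to (4) proves (2). ∎

## Theoretical Analysis

Let $\mathbf y=\mathbf X\boldsymbol\beta^*+\boldsymbol\epsilon$, with $d$ and $\boldsymbol\beta^*$ fixed and $n\to\infty$. The rows of $\mathbf X$ are the first $n$ terms of a deterministic sequence (see Remark 2). The parameters $\lambda_m$ depend on $n$. We use the two assumptions of Han and Zhang:

- ***A.1*** The errors $\epsilon_1,\epsilon_2,\dots$ are i.i.d., centered, and of finite variance $\sigma^2$.
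- ***A.2*** The matrix $\mathbf X^T\mathbf X/n$ converges to a positive definite matrix $\mathbf C$.

The sets to be recovered are

$$
\mathcal A=\{i:\beta_i^*\ne0\},\qquad \mathcal B=\{(i,j):\beta_i^*=\beta_j^*\ne0\},
$$

$$
\mathcal D=\{(i,j,k):\beta_i^*,\beta_j^*,\beta_k^*\text{ are non-zero and pairwise distinct}\}.
$$

Define $\widehat{\mathcal A}_n,\widehat{\mathcal B}_n,\widehat{\mathcal D}_n$ in the same way from $\widehat{\boldsymbol\beta}$. For any $\boldsymbol\beta$, write $\boldsymbol\beta_{\mathcal{BD}}=(\beta_{i_1},\dots,\beta_{i_{s_0}})^T$. The grouped design is $\mathbf Z=\mathbf X\mathbf M$, and

$$
\mathbf C_{\mathcal{BD}}=\lim_n\mathbf Z^T\mathbf Z/n=\mathbf M^T\mathbf C\mathbf M
$$

is positive definite. (Han and Zhang leave this limit implicit.) The oracle estimator $\boldsymbol\beta^{or}$ is the minimizer of $L$ over $V$.

**Theorem 1** *Assume **A.1**, **A.2** and $\widetilde{\boldsymbol\beta}-\boldsymbol\beta^*=O_p(n^{-1/2})$. Suppose that $\lambda_m/\sqrt n\to0$ for $m=1,2,3$ and $\lambda_mn^{(\gamma-1)/2}\to\infty$ for $m=1,2$. Then the following hold.*

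- *Oracle equivalence: $\mathbb P(\widehat{\boldsymbol\beta}\in V)\to1$ and $\sqrt n(\widehat{\boldsymbol\beta}-\boldsymbol\beta^{or})\to_p\mathbf 0$.*
- *Pattern recovery: $\mathbb P(\widehat{\mathcal A}_n=\mathcal A,\ \widehat{\mathcal B}_n=\mathcal B,\ \widehat{\mathcal D}_n=\mathcal D)\to1$.*
- *Asymptotic normality: $\sqrt n(\widehat{\boldsymbol\beta}_{\mathcal{BD}}-\boldsymbol\beta^*_{\mathcal{BD}})\to_d\mathcal N(\mathbf 0,\sigma^2\mathbf C_{\mathcal{BD}}^{-1})$.*

The last two conclusions are Theorem 3 of Han and Zhang (2015), which also assumes $\lambda_3n^{(\gamma-1)/2}\to\infty$. We begin with a finite-sample form of the first.

### Two Comparisons

Suppose $\mathbf X$ has full column rank, with smallest and largest singular values $\rho_-$ and $\rho_+$. Give $\mathbb R^d$ the inner product $\langle\mathbf u,\mathbf v\rangle_X=\mathbf u^T\mathbf X^T\mathbf X\mathbf v$, with norm $\|\cdot\|_X$. Let $\mathbf P$ be the orthogonal projection onto $V$ for this inner product, and let $\mathbf Q=\mathbf I-\mathbf P$. If $\boldsymbol\beta^{LS}$ is the ordinary least squares estimator, Pythagoras' theorem gives

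$$
L(\boldsymbol\beta)=L(\boldsymbol\beta^{LS})+\tfrac12\|\mathbf P(\boldsymbol\beta-\boldsymbol\beta^{LS})\|_X^2+\tfrac12\|\mathbf Q(\boldsymbol\beta-\boldsymbol\beta^{LS})\|_X^2. \tag{5}
$$

In particular, $\boldsymbol\beta^{or}=\mathbf P\boldsymbol\beta^{LS}$.

**Lemma 2** *In the setting of Lemma 1, suppose that $\mathbf X$ has full column rank and*

$$
\kappa/\rho_+>\eta/\rho_-+\|\mathbf Q\boldsymbol\beta^{LS}\|_X. \tag{6}
$$

*Then $\widehat{\boldsymbol\beta}\in V$ and $\|\widehat{\boldsymbol\beta}-\boldsymbol\beta^{or}\|_2\le2\eta/\rho_-^2$.*

*Proof.* First compare $\widehat{\boldsymbol\beta}$ with $\mathbf P\widehat{\boldsymbol\beta}$. Let $r=\|\mathbf Q\widehat{\boldsymbol\beta}\|_X$, the distance from $\widehat{\boldsymbol\beta}$ to $V$ in the norm $\|\cdot\|_X$. Then $\operatorname{dist}(\widehat{\boldsymbol\beta},V)\ge r/\rho_+$ and $\|\widehat{\boldsymbol\beta}-\mathbf P\widehat{\boldsymbol\beta}\|_2\le r/\rho_-$. By (5),

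$$
L(\widehat{\boldsymbol\beta})-L(\mathbf P\widehat{\boldsymbol\beta})=\tfrac12r^2-\langle\mathbf Q\widehat{\boldsymbol\beta},\mathbf Q\boldsymbol\beta^{LS}\rangle_X\ \ge\ -r\|\mathbf Q\boldsymbol\beta^{LS}\|_X .
$$

Add (2) with $\mathbf v=\mathbf P\widehat{\boldsymbol\beta}$. Since $\widehat{\boldsymbol\beta}$ minimizes $L+\Omega$,

$$
0\ \ge\ r\big(\kappa/\rho_+-\eta/\rho_--\|\mathbf Q\boldsymbol\beta^{LS}\|_X\big).
$$

By (6), $r=0$, so $\widehat{\boldsymbol\beta}\in V$.

Now compare $\widehat{\boldsymbol\beta}$ with $\boldsymbol\beta^{or}$, and let $\mathbf h=\widehat{\boldsymbol\beta}-\boldsymbol\beta^{or}$. Both vectors lie in $V$, so (5) gives

$$
L(\widehat{\boldsymbol\beta})-L(\boldsymbol\beta^{or})=\tfrac12\|\mathbf h\|_X^2\ge\tfrac12\rho_-^2\|\mathbf h\|_2^2 .
$$

Adding (2) with $\mathbf v=\boldsymbol\beta^{or}$ gives $0\ge\frac12\rho_-^2\|\mathbf h\|_2^2-\eta\|\mathbf h\|_2$, and the bound follows. ∎

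The first comparison is an instance of exact penalization (Zangwill 1967; Clarke 1983; see Burke 1991 for its history). It is also a global counterpart of the sparsity lemma of Fan and Li (2001). The second is the familiar basic inequality of lasso theory (Bühlmann and van de Geer 2011), centered at the oracle estimator.

### Proof of Theorem 1

**Oracle equivalence.** By **A.2**, $\rho_\pm/\sqrt n$ have positive finite limits. The non-null weights converge in probability to finite limits. Hence there is a constant $U$ that bounds them with probability tending to one, and for this $U$ we have $\eta=o(\sqrt n)$.

Let $\delta_n=n^{-1/2}+2\|\widetilde{\boldsymbol\beta}-\boldsymbol\beta^*\|_\infty$. Every null weight is at least $W=\delta_n^{-\gamma}$. Since $\sqrt n\,\delta_n=O_p(1)$,

$$
\kappa/\sqrt n=\min\{\lambda_1,\lambda_2\}\,n^{(\gamma-1)/2}\,(\sqrt n\,\delta_n)^{-\gamma}\to_p\infty .
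$$

Because $\boldsymbol\beta^*\in V$,

$$
\|\boldsymbol\beta^{or}-\boldsymbol\beta^*\|_X^2+\|\mathbf Q\boldsymbol\beta^{LS}\|_X^2=\|\boldsymbol\beta^{LS}-\boldsymbol\beta^*\|_X^2=\boldsymbol\epsilon^T\mathbf X(\mathbf X^T\mathbf X)^{-1}\mathbf X^T\boldsymbol\epsilon. \tag{7}
$$

This has mean $d\sigma^2$ by **A.1**, so it is $O_p(1)$. Thus the left side of (6) tends to infinity in probability, while the right side is $O_p(1)$. With probability tending to one, Lemma 2 gives $\widehat{\boldsymbol\beta}\in V$ and

$$
\|\widehat{\boldsymbol\beta}-\boldsymbol\beta^{or}\|_2\le2\eta/\rho_-^2=o(n^{-1/2}).
$$

**Pattern recovery.** When $\widehat{\boldsymbol\beta}\in V$, it has every zero and every tie of $\boldsymbol\beta^*$. By (7), $\boldsymbol\beta^{or}\to_p\boldsymbol\beta^*$, and therefore $\widehat{\boldsymbol\beta}\to_p\boldsymbol\beta^*$. So, with probability tending to one, the finitely many non-zero coordinates and non-zero differences of $\boldsymbol\beta^*$ remain non-zero in $\widehat{\boldsymbol\beta}$. The two vectors then have exactly the same zeros and ties, and these determine the three sets.

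**Asymptotic normality.** We may assume $s_0\ge1$. By oracle equivalence and the least squares formula,

$$
\sqrt n(\widehat{\boldsymbol\beta}_{\mathcal{BD}}-\boldsymbol\beta^*_{\mathcal{BD}})=(\mathbf Z^T\mathbf Z/n)^{-1}\sum_{\ell=1}^n\mathbf Y_{n\ell}+o_p(1),\qquad \mathbf Y_{n\ell}=\frac{\mathbf z_\ell\epsilon_\ell}{\sqrt n}, \tag{8}
$$

where $\mathbf z_\ell^T$ is the $\ell$th row of $\mathbf Z$.

We use the Lindeberg–Feller theorem (van der Vaart 1998, Proposition 2.27). Suppose the $\mathbf Y_{n\ell}$ are independent and centered for each $n$, $\sum_\ell\operatorname{Cov}\mathbf Y_{n\ell}\to\boldsymbol\Sigma$, and $\sum_\ell\mathbb E[\|\mathbf Y_{n\ell}\|_2^2\,\mathbb I(\|\mathbf Y_{n\ell}\|_2>\tau)]\to0$ for every $\tau>0$. Then $\sum_\ell\mathbf Y_{n\ell}\to_d\mathcal N(\mathbf 0,\boldsymbol\Sigma)$.

Here $\boldsymbol\Sigma=\sigma^2\mathbf C_{\mathcal{BD}}$. The averages $\frac1n\sum_{\ell\le n}\|\mathbf z_\ell\|_2^2$ converge, so $\|\mathbf z_n\|_2^2/n\to0$, and hence $\mu_n=\max_{\ell\le n}\|\mathbf z_\ell\|_2/\sqrt n\to0$. The Lindeberg sum is at most

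$$
\Big(\frac1n\sum_{\ell\le n}\|\mathbf z_\ell\|_2^2\Big)\,\mathbb E\big[\epsilon_1^2\,\mathbb I(\mu_n|\epsilon_1|>\tau)\big],
$$

which tends to zero by dominated convergence. Slutsky's lemma applied to (8) gives the limit $\mathcal N(\mathbf 0,\sigma^2\mathbf C_{\mathcal{BD}}^{-1})$. ∎

**Remark 1** *The terms in (3) have to be treated together, because the theorem can fail if some are omitted. Take $\boldsymbol\beta^*=(2,2,1)^T$, standard Gaussian noise, $\widetilde{\boldsymbol\beta}=\boldsymbol\beta^{LS}$, and $\lambda_1=\lambda_2=\lambda_3/2$ satisfying the rate conditions. Keep only $|t_{12}+t_{13}|$ in the last sum of (1). If pattern recovery and normality held, we would have $\widehat{\boldsymbol\beta}-\boldsymbol\beta^*=O_p(n^{-1/2})$, and $\widehat\beta_1=\widehat\beta_2>\widehat\beta_3$ with probability tending to one. The right derivative of the objective in $\beta_2$ at $\widehat{\boldsymbol\beta}$ would then be $(\lambda_2-\lambda_3)w_{12}+O_p(\sqrt n)$. Since $\lambda_2w_{12}/\sqrt n\to_p\infty$, this is negative with probability tending to one, contradicting minimality.*

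**Remark 2** *That the rows come from one sequence is used only to show $\mu_n\to0$. If the whole design may change with $n$ subject to **A.2**, the same proof gives the first two conclusions, and it gives the third whenever $\mu_n\to0$. Under that reading, **A.1** and **A.2** alone cannot imply normality. For $d=1$, $\beta^*\ne0$ and $\mathbf X=(\sqrt n,0,\dots,0)^T$, equation (8) reads $\sqrt n(\widehat\beta-\beta^*)=\epsilon_1+o_p(1)$.*

## Conclusion and Future Work

We derived the fixed-dimension oracle property of ADFG from one inequality for its regularizer, applied at two points. The argument also gives a finite-sample bound on the distance to the oracle estimator under condition (6), and it allows any non-negative $\lambda_3=o(\sqrt n)$. It relies on all three terms of each triple being present, as they are in the theorem of Han and Zhang. Their variant with graph information may omit some of these terms, and it would be useful to determine which graphs and tuning sequences preserve the oracle property.
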